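# Optimal Deterministic Rounding under Submodular Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online rounding of a sequence of points in a base polyhedron to extreme points, with the aim of keeping the accumulated error small. For every cardinality-based submodular function, we determine the optimal coordinatewise error exactly. It is given by a small linear program and attained by an $O(n\log n)$-time deterministic algorithm. As a consequence, we solve the cup game for processors of arbitrary speeds. For $n$ cups and $k$ identical processors, the optimal backlog is $H_k+H_{n-k}-1$, where $H_j$ is the $j$-th harmonic number.

## 1 Introduction

Many online algorithms over combinatorial concepts maintain a fractional point and round it at each trial. Suehiro et al. [13] developed this approach for the set $\mathcal C$ of extreme points of a base polyhedron $B(f)$. Their procedure Decomposition turns $x_t\in B(f)$ into a random $c_t\in\mathcal C$ with mean $x_t$. Each trial is unbiased, but the errors add up and can reach order $\sqrt T$ after $T$ trials. In scheduling terms, the service that a job receives drifts away from the service it is owed.

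We ask how well a deterministic replacement for Decomposition can do. At trial $t$, (i) the adversary reveals $x_t\in B(f)$, (ii) the player chooses $c_t\in\mathcal C$, and (iii) the *error* becomes $e_t=e_{t-1}+x_t-c_t$, where $e_0=0$. The player wants $e_t$ to stay small forever.

In this paper, we answer the question for every cardinality-based $f$. We associate with $f$ a second cardinality-based function $f^*$ and show that the greedy player keeps $e_t$ in $B(f^*)$. The proof rests on the partially averaged points of [13]. We then show that no player can improve either the upper or the lower bound that this gives on the coordinates of $e_t$. In any other permutation-invariant norm the algorithm is optimal within a factor of 2. It is exactly optimal in all such norms for every cardinality-based example of [13].

We now compare these results with earlier ones. First, the case of the simplex is the online version of the chairman assignment problem [14]. Coppersmith et al. [4] proved that the greedy algorithm is optimal there, with error $H_n-1$. On a general polytope, the greedy error is known to be bounded [1]. We are not aware of previous exact values for general $k$-sets, truncated permutahedra or general weights.

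Next, the cup game is the one-sided version of our problem, in which excess service is lost. The harmonic bound for one processor goes back to Dietz and Sleator [5]. For $k$ identical processors, Kuszmaul [9] proved that the greedy backlog is $O(\log n)$, and that this is optimal up to a constant factor when $n\ge 2k$. We obtain the exact value for all $k$ and for arbitrary speeds. In particular, the backlog is logarithmic even for $k=n-1$. Two-sided errors for identical processors are studied in [11], and cup games on matroids in [7, 2].

Finally, cardinality-based base polyhedra describe exposure in repeated rankings. Kletti et al. [8] schedule rankings deterministically for a fixed target, and discuss greedy error correction as a heuristic. We show that a rule of this kind is worst-case optimal for moving targets.

Several of our tools have precedents. Reducing a balancing game to invariant sets follows Bárány [3], and majorization is applied to cup games in [10]. Niles-Weed et al. [12] prove a closure property of the regular permutahedron that is closely related to Lemma 3 for that polytope.

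## 2 Preliminaries

Let $n\ge2$ and $x(S)=\sum_{i\in S}x_i$. For a submodular function $f$ with $f(\emptyset)=0$, the base polyhedron $B(f)$ consists of the $x\in\mathbb R^n$ with $x(S)\le f(S)$ for all $S\subseteq[n]$ and $x([n])=f([n])$. Throughout, $f$ is cardinality-based: $f(S)=g(|S|)$, where the *weights* $w_i=g(i)-g(i-1)$ are nonincreasing.

### 2.1 Examples

**Experts and $k$-sets.** The vector $w$ has $k$ ones followed by $n-k$ zeros, where $1\le k<n$. Experts is the case $k=1$.

**Permutahedron.** Here $w=(n,n-1,\dots,1)$.

**Truncated permutahedron.** Here $w_i=\min\{n-k,\,n+1-i\}$, where $k\le n-2$.

### 2.2 Extreme points and partially averaged points

The set $\mathcal C$ consists of the permutations of $w$ (see, e.g., [6]). Let $S_j(x)$ be the sum of the $j$ largest entries of $x$. Then $x\in B(f)$ if and only if $S_j(x)\le g(j)$ for all $j$, with equality for $j=n$. In this case we say that $w$ *majorizes* $x$, and $\|x\|\le\|w\|$ holds for every permutation-invariant norm.

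A *partially averaged point* is obtained from the weight vector by splitting $[n]$ into blocks of consecutive indices and replacing each entry by the mean of its block.

**Fact** ([13, Theorem 10 and Proposition 7]). *Every point with nonincreasing coordinates in a cardinality-based base polyhedron is a convex combination of partially averaged points.*

### 2.3 The function $f^*$

Consider functions $h:\{0,\dots,n\}\to\mathbb R$ with $h(0)=h(n)=0$. For a triple $0\le a<k<b\le n$, put
$$\rho(a,k,b)=g(a+b-k)-\frac{(k-a)g(a)+(b-k)g(b)}{b-a},$$
and consider the inequality
$$h(k)\ \ge\ \frac{(b-k)h(a)+(k-a)h(b)}{b-a}+\rho(a,k,b).\tag{1}$$
We call $k$ the *cut* of the triple. The triple is *leftward* if $b=k+1$, *rightward* if $a=k-1$, and *tight* if (1) holds with equality.

Write $u_i=h(i)-h(i-1)$, $p=a+1$ and $q=b$. The leftward and rightward inequalities are, respectively, the left and right halves of
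$$w_p+u_q\ \le\ \frac1{q-p+1}\sum_{i=p}^q(u_i+w_i)\ \le\ u_p+w_q.\tag{2}$$
For $q=p+1$, each half says that
$$u_p-u_{p+1}\ge w_p-w_{p+1}\ge0.\tag{3}$$

**Lemma 1.** *The system of all leftward and rightward inequalities has a pointwise least solution $g^*$. It is concave, and it is the only solution that has a tight triple of the system at every cut. The same holds for the leftward inequalities alone and for the rightward inequalities alone.*

*Proof.* The function $Mk(n-k)$ is a solution for large $M$. By (3), every solution is concave and hence nonnegative. The right side of (1) is monotone in $h$, so the pointwise infimum $g^*$ of all solutions is a solution. If no triple with cut $k$ were tight, we could decrease $g^*(k)$.

Now let $h$ be a solution with a tight triple at every cut. Then $d=h-g^*\ge0$, and each $d(k)$ is at most a proper convex combination of $d(a)$ and $d(b)$ for some $a<k<b$. If $\max d>0$, this fails at the largest maximizer. The argument is the same for the two subsystems. □

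Thus $g^*$ minimizes $\sum_k h(k)$ subject to $O(n^2)$ linear constraints. We define $f^*(S)=g^*(|S|)$. Unless stated otherwise, $u$ denotes the weight vector of $f^*$. Note that $u_1=g^*(1)$ and $-u_n=g^*(n-1)$.

## 3 Algorithm

In this section, we give the algorithm and prove matching bounds on its error.

### 3.1 Main structure

The algorithm is the usual greedy rule. It does not need to know $g^*$.

> **Algorithm 1** Deterministic Decomposition
>
> 1. Let $e_0=0$.
> 2. For $t=1,2,\dots$
>    - (a) Receive $x_t\in B(f)$ and let $y=e_{t-1}+x_t$.
>    - (b) Sort so that $y_{\sigma(1)}\ge\dots\ge y_{\sigma(n)}$, breaking ties arbitrarily.
>    - (c) Output $c_t$ with $c_{t,\sigma(i)}=w_i$, and let $e_t=y-c_t$.

The adversary *can force* an event if, for some finite $T$, it can make the event occur by trial $T$ whatever the player does. The adversary sees the player's past choices, so this definition also covers randomized players.

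**Theorem 1.** *Algorithm 1 takes $O(n\log n)$ time per trial and keeps $e_t\in B(f^*)$. In particular, $u_n\le e_{t,i}\le u_1$ for all $t$ and $i$, and $\|e_t\|\le\|u\|$ for every permutation-invariant norm.*

**Theorem 2.** *For every $\varepsilon>0$, the adversary can force any one of the following events:*

1. $\max_i e_{t,i}>u_1-\varepsilon$;
2. $\min_i e_{t,i}<u_n+\varepsilon$;
3. $\|e_t\|>\|u\|/2-\varepsilon$, *for a given permutation-invariant norm.*

Hence the optimal value of $\sup_t\|e_t\|_\infty$ is exactly $\max\{u_1,-u_n\}$. Table 1 lists the values for our examples, which are derived in Section 4.1.

| problem | $u_1$ | $u_1-u_n$ |
|---|---|---|
| Experts | $H_n-1$ | $H_{n-1}$ |
| $k$-sets | $\frac{(n-k+1)H_{n-k}+(n-k-1)H_k+3k}{n}-2$ | $H_k+H_{n-k}-1$ |
| Permutahedron | $(n-1)/2$ | $n-1$ |
| Truncated perm., $m=n-k-1$ | $\frac{m(n+k)}{2n}$ | $m(1+H_{n-1}-H_m)$ |

**Table 1.** Optimal errors. The last column is also the optimal backlog in the cup game.

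Algorithm 1 can replace Decomposition in the prediction algorithm of [13]. For loss vectors $\ell_1,\dots,\ell_T$ and $\ell_{T+1}=0$, summation by parts gives
$$\sum_{t=1}^T(c_t-x_t)\cdot\ell_t=\sum_{t=1}^Te_t\cdot(\ell_{t+1}-\ell_t).$$
So the resulting deterministic predictor has their regret bound plus at most $\|u\|_\infty\sum_t\|\ell_{t+1}-\ell_t\|_1$.

### 3.2 Upper bound

We first treat a single block.

**Lemma 2.** *Let $I=\{p,\dots,q\}$, and let $m$ be the mean of $u+w$ on $I$. Then $(u_i)_{i\in I}$ majorizes $(m-w_i)_{i\in I}$.*

*Proof.* Let $N=|I|$. The two vectors have the same sum, so it suffices to show that
$$\sum_{i=0}^{j-1}(u_{p+i}+w_{q-i})\ge jm\qquad(0\le j\le N).\tag{4}$$
Equality holds for $j=0$ and $j=N$, and the case $j=1$ follows from (2). This settles $N\le2$.

For $N\ge3$, we use induction. Let $m'$ be the mean of $u+w$ on $\{p+1,\dots,q-1\}$. For $1\le j\le N-1$, the left side of (4) is at least
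$$A(j)=u_p+w_q+(j-1)m'.$$
By (2), we have $A(1)\ge m$ and $A(N-1)=Nm-w_p-u_q\ge(N-1)m$. Since $A$ is affine, $A(j)\ge jm$ on the whole range. □

**Lemma 3.** *Let $y\in B(f^*+f)$, and let $c$ be obtained from $y$ as in steps (b) and (c). Then $y-c\in B(f^*)$.*

*Proof.* Relabel the coordinates so that $y$ is nonincreasing and $c=w$. The weight vector of $f^*+f$ is $u+w$. By the Fact, $y$ is a convex combination of partially averaged points $z$ of $u+w$.

By Lemma 2, on each block of $z$ the vector $z-w$ is a convex combination of permutations of the corresponding part of $u$. Hence $z-w\in B(f^*)$, and the claim follows by convexity. □

*Proof of Theorem 1.* We have $0\in B(f^*)$. If $e_{t-1}\in B(f^*)$, then $e_{t-1}+x_t\in B(f^*+f)$, and Lemma 3 gives $e_t\in B(f^*)$. The running time is that of sorting. □

### 3.3 Lower bound

Each inequality (1) corresponds to a move of the adversary. The move builds up $S_k$, but it may spoil the other sums $S_j$ with $a<j<b$. The main task is to combine the moves in spite of this interference.

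Let $Z=\{e\in\mathbb R^n:e([n])=0\}$. A nonempty compact set $K\subseteq Z$ is *invariant* if for all $e\in K$ and $x\in B(f)$ there is $c\in\mathcal C$ with $e+x-c\in K$.

**Lemma 4.** *If $Q\subseteq Z$ is compact and contains no invariant set, then the adversary can force $e_t\notin Q$.*

*Proof.* Let $Q_0=Q$. Let $Q_{j+1}$ consist of the $e\in Q_j$ such that, for every $x\in B(f)$, some $c\in\mathcal C$ has $e+x-c\in Q_j$. These sets are compact and decreasing. From a point outside $Q_j$, the adversary can leave $Q$ within $j$ trials. If every $Q_j$ were nonempty, their intersection would be invariant, because $\mathcal C$ is finite. □

**Lemma 5.** *Let $K$ be invariant, $e\in K$ and $0\le a<k<b\le n$. There is $e'\in K$ such that $S_j(e')\ge S_j(e)$ for all $j\notin(a,b)$, and*
$$S_k(e')\ge\frac{(b-k)S_a(e)+(k-a)S_b(e)}{b-a}+\rho(a,k,b).$$

*Proof.* Relabel the coordinates so that $e$ is nonincreasing. Put $I=\{a+1,\dots,b\}$ and $N=\{0,\dots,a\}\cup\{b,\dots,n\}$. Let $F$ be the face of $B(f)$ on which $x([j])=g(j)$ for all $j\in N$. Its extreme points are obtained by permuting $w$ within $I$.

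Among the $v\in K$ with $v([j])\ge e([j])$ for all $j\in N$, let $K'$ be the set of maximizers of $\sum_{j\in N}v([j])$. Suppose that $v\in K'$, $x\in F$, $c\in\mathcal C$ and $v+x-c\in K$. Since $(x-c)([j])\ge0$ for $j\in N$, maximality implies that $c\in F$ and $v+x-c\in K'$.

Choose $y\in K'+F$ of minimum Euclidean norm. By the preceding paragraph, there is $c\in\mathcal C\cap F$ with $e'=y-c\in K'$. This $e'$ satisfies the first assertion.

The convex set $e'+F$ lies in $K'+F$ and contains $y$. Hence $y\cdot(x-c)\ge0$ for all $x\in F$. Taking for $x$ a transposition of $c$, we get $(y_i-y_j)(c_i-c_j)\le0$ for $i,j\in I$. So we can order $I$ in such a way that $y$ is nonincreasing and $c$ is nondecreasing.

Let $A$ consist of the first $k-a$ elements in this order, and let $\theta=(k-a)/(b-a)$. Then $y(A)\ge\theta y(I)$ and $c(A)=g(b)-g(a+b-k)$. Therefore
$$e'(A)-\theta e'(I)\ge\theta c(I)-c(A)=\rho(a,k,b).$$
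It follows that
$$S_k(e')\ge e'([a])+e'(A)\ge(1-\theta)e'([a])+\theta e'([b])+\rho(a,k,b),$$
which gives the second assertion. □

A *scheme* for $h$ labels each cut $k\in[n-1]$ as leftward or rightward, and assigns to it a tight triple $(a_k,k,b_k)$ of that kind. We say that $k$ *covers* $j$ if $j\ne k$ and $a_k<j<b_k$. A scheme must also satisfy the following condition.

**(Nesting)** If $k$ covers a cut $j$ with the same label, then $a_k\le a_j$ and $b_j\le b_k$.

A *conflict* is a pair of cuts $k<k'$ that cover each other. In a conflict, $k$ is rightward and $k'$ is leftward.

**Lemma 6.** *The function $g^*$ has a scheme. The least solution of the leftward inequalities has a scheme without conflicts, and so does that of the rightward inequalities.*

*Proof.* Let $u$ be the increments of any solution of the leftward inequalities. For $p\le q$, put
$$G(p,q)=\sum_{i=p}^q(u_i+w_i-w_p-u_q).$$
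By (2), $G\ge0$. For $p<q$, the triple $(p-1,q-1,q)$ is tight exactly when $G(p,q)=0$.

Define the slopes $U(p,q)=\frac{u_p-u_q}{q-p}$ and $W(p,q)=\frac{w_p-w_q}{q-p}$. By (3), $U\ge W$. For $p<p'\le q<q'$, expanding the definition gives
$$G(p,q')+G(p',q)-G(p,q)-G(p',q')=(p'-p)(q'-q)\bigl(U(q,q')-W(p,p')\bigr).\tag{5}$$
The case $p'=q$ of this identity shows that, for $p<i<q$,
$$G(p,q)=0\ \Longrightarrow\ U(i,q)\le W(p,i).\tag{6}$$

Now suppose that $p<p'<q<q'$ and $G(p,q)=G(p',q')=0$. Using (6) twice, we obtain
$$U(q,q')\le W(p',q)\le U(p',q)\le W(p,p').$$
So the right side of (5) is nonpositive, and $G(p,q')=0$. In terms of triples, if $a<a'<j<k$ and both $(a,j,j+1)$ and $(a',k,k+1)$ are tight, then $(a,k,k+1)$ is tight. Reversing and negating both $u$ and $w$ exchanges the two halves of (2), so the mirror statement holds for rightward triples.

For $g^*$, label $k$ leftward if it has a tight leftward triple, and take the smallest possible $a_k$. Otherwise it has a tight rightward triple by Lemma 1, and we take the largest possible $b_k$. The preceding paragraph gives the nesting condition.

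For either subsystem, use only its own label. Then there is no conflict. □

**Lemma 7.** *Let $K$ be invariant and let $h$ have a scheme. For each $j\in\{1,n-1\}$, some $e\in K$ has $S_j(e)\ge h(j)$. If the scheme has no conflict, then a single $e\in K$ has $S_j(e)\ge h(j)$ for all $j$.*

*Proof.* Let $\mathcal D$ be the compact set of vectors $(h(j)-S_j(e))_{j=0}^n$ with $e\in K$. Lemma 5 and tightness give a *move at $k$*. It turns $D\in\mathcal D$ into some $D'\in\mathcal D$ with $D'\le D$ outside $(a_k,b_k)$ and
$$D'_k\le\frac{(b_k-k)D_{a_k}+(k-a_k)D_{b_k}}{b_k-a_k}.$$

Call an interval $(r,s)$ *self-contained* if $r\le a_k$ and $b_k\le s$ for every cut $k$ in it. Call $j\in[r,s]$ *exposed* in $(r,s)$ if there is no conflict $(k,k')$ with $r<k<j<k'<s$.

**Claim.** *Let $(r,s)$ be self-contained, let $j$ be exposed in it, and let $D\in\mathcal D$. Let $\lambda$ be the affine function with $\lambda(r)=D_r$ and $\lambda(s)=D_s$. Then some $D'\in\mathcal D$ satisfies $D'\le D$ outside $(r,s)$ and $D'_j\le\lambda(j)$.*

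We use induction on $s-r$. The claim is trivial for $j\in\{r,s\}$, so assume that $r<j<s$. Put
$$\mathcal E=\{D'-\lambda:\ D'\in\mathcal D,\ D'\le D\text{ outside }(r,s)\}.$$
This set is nonempty and compact, and every $\delta\in\mathcal E$ has $\delta_r,\delta_s\le0$. Subtracting an affine function commutes with interpolation. So within $\mathcal E$ we may apply moves at cuts of $(r,s)$, as well as the claim for shorter self-contained subintervals. We must find $\delta\in\mathcal E$ with $\delta_j\le0$.

Choose cuts $k\le k'$ in $(r,s)$, with $k'-k$ as small as possible, such that

- no rightward cut of $(r,s)$ covers $k$, and
- no leftward cut of $(r,s)$ covers $k'$.

Such a pair exists because $(r+1,s-1)$ qualifies. The intervals $(r,k)$ and $(k',s)$ are then self-contained.

The index $k-1$ is exposed in $(r,k)$. So is $a_i$, for any leftward cut $i\in[k,s)$ with $a_i<k$. Indeed, a conflict $(k_1,k_2)$ with $k_1<a_i<k_2<k$ would give $a_i\le a_{k_2}<k_1$ by nesting. The mirror statements hold for $(k',s)$.

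Let $\mu=\min_{\mathcal E}\delta_k$ and $\mu'=\min_{\mathcal E}\delta_{k'}$. We show that $\mu,\mu'\le0$.

*Case 1: $k=k'$.* Suppose that $\mu>0$, and start from a minimizer. Apply the claim to $a_k$ in $(r,k)$, and then to $b_k$ in $(k,s)$. The second step does not increase coordinate $a_k$. We obtain
$$\delta_{a_k}\le\mu\,\frac{a_k-r}{k-r}<\mu,\qquad\delta_{b_k}\le\mu\,\frac{s-b_k}{s-k}<\mu.$$
The move at $k$ now gives $\delta_k<\mu$, a contradiction.

*Case 2: $k<k'$.* By minimality, some leftward cut of $(r,s)$ covers $k$. Let $i$ be the largest one. By nesting, no leftward cut of $(r,s)$ covers $i$, so minimality gives $i\ge k'$. If $i>k'$, then $i$ would cover $k'$. Hence $i=k'$. Symmetrically, $k$ is rightward and covers $k'$. Thus $(k,k')$ is a conflict.

Write $b=b_k$, so that $k'<b\le s$. Start from a minimizer of $\delta_{k'}$ and apply the claim to $b$ in $(k',s)$. This gives an element of $\mathcal E$ with
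$$\delta_b\le\gamma:=\mu'\,\frac{s-b}{s-k'}.$$
Among all elements with $\delta_b\le\gamma$, take one with the least value $\nu$ of $\delta_k$. Apply the claim to $k-1$ in $(r,k)$, and then the move at $k$. Neither step increases coordinate $b$, so the minimality of $\nu$ implies
$$(b-k+1)\,\nu\le(b-k)\,\frac{k-1-r}{k-r}\,\nu+\gamma.$$
This simplifies to $\nu\le\gamma\frac{k-r}{b-r}$. Since $\mu\le\nu$, we get $\mu\le\theta\mu'$ for some $\theta\in[0,1)$. Symmetrically, $\mu'\le\theta'\mu$ for some $\theta'\in[0,1)$. Hence $\mu\le\theta\theta'\mu$, and $\mu,\mu'\le0$.

In both cases $j\le k$ or $j\ge k'$, because $j$ is exposed. If $j\le k$, start from an element with $\delta_k\le0$ and apply the claim to $j$ in $(r,k)$. The other side is symmetric. This proves the claim.

The interval $(0,n)$ is self-contained, $1$ and $n-1$ are exposed in it, and $D_0=D_n=0$. This gives the first assertion of the lemma.

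If there is no conflict, only Case 1 occurs. After reaching $\delta_k\le0$, we treat $(r,k)$ and then $(k,s)$, and neither step increases a coordinate outside its own interval. The same induction therefore gives $\delta\le0$ on all of $[r,s]$. □

*Proof of Theorem 2.* Let $K$ be invariant. On $Z$ we have $S_1(e)=\max_ie_i$ and $S_{n-1}(e)=-\min_ie_i$. By Lemmas 6 and 7,
$$\max_{e\in K}\max_ie_i\ge u_1,\qquad\min_{e\in K}\min_ie_i\le u_n.\tag{7}$$

Next, let $h'$ and $h''$ be the least solutions of the two subsystems, with increments $u'$ and $u''$. By the same lemmas, $K$ contains a point majorizing $u'$ and a point majorizing $u''$. Adding a concave function to $h$ preserves (1), so $h'+h''$ solves the full system. Hence $g^*\le h'+h''$, and
$$\|u\|\le\|u'+u''\|\le2\max_{e\in K}\|e\|.$$

So for each of the three events, the compact subset of $Z$ on which it fails contains no invariant set. Lemma 4 completes the proof. □

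## 4 Particular functions and extensions

In this section, we solve the linear program for two families of weights. We then treat the cup game and general submodular functions. Write $\alpha_j=w_j-w_{j+1}$ and $\beta_j=u_j-u_{j+1}$. Since $u$ has sum zero,
$$u_1=\frac1n\sum_{j=1}^{n-1}(n-j)\beta_j,\qquad u_1-u_n=\sum_{j=1}^{n-1}\beta_j.\tag{8}$$

### 4.1 Closed forms

**Proposition 3.** *(i) If $\alpha_1\ge\dots\ge\alpha_{n-1}$, then $\beta_j=(w_1-w_{j+1})/j$.*

*(ii) Let $m\ge1$, and suppose that $\alpha_j=1$ for $l<j\le l+m$ and $\alpha_j=0$ otherwise. Then*
$$\beta_j=\frac m{l+m+1-j}\quad(j\le l),\qquad\beta_j=\min\Bigl\{1,\frac m{j-l}\Bigr\}\quad(j>l).$$

*In both cases, the adversary can force $\|e_t\|>\|u\|-\varepsilon$ for every permutation-invariant norm and every $\varepsilon>0$.*

*Proof.* Let $h$ be the function determined by the stated $\beta$. In the notation of Lemma 6,
$$G(p,q)=\sum_{j=p}^{q-1}\Bigl((j-p+1)\beta_j-\sum_{i=p}^j\alpha_i\Bigr).\tag{9}$$
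In both cases, $\beta_j$ is at least the mean of $\alpha$ over any interval that begins or ends at $j$. By (9) and its mirror image, $h$ solves the full system.

In case (i), every term of (9) vanishes for $p=1$, so all triples $(0,j,j+1)$ are tight. In case (ii), the same argument shows that $(l,j,j+1)$ is tight for $j>l$, and that $(j-1,j,l+m+1)$ is tight for $j\le l$. Hence $h=g^*$ by Lemma 1.

These triples form a scheme in which no leftward cut covers a rightward cut, so there is no conflict. By Lemma 7, every invariant set contains a point majorizing $u$, and Lemma 4 applies. □

Case (i) includes geometric weights and the ranking weights $w_i=1/\log_2(i+1)$. In case (ii), the choices $(l,m)=(k-1,1)$, $(0,n-1)$ and $(k,n-k-1)$ give $k$-sets, the permutahedron and the truncated permutahedron. Substituting them into (8) gives Table 1.

**Corollary 4.** *For every $w$,*
$$w_1-w_n\ \le\ u_1-u_n\ \le\ \sum_{k=1}^{n-1}\alpha_k(H_k+H_{n-k}-1)\ \le\ 2(w_1-w_n)\ln n.$$

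*Proof.* The first inequality follows from (3). Let $g_k^*$ be the least solution for $k$-sets. The inequalities (2) are linear in $(u,w)$ and unchanged when a constant is added to $w$. So $\sum_k\alpha_kg_k^*$ is a solution for $w$, and it dominates $g^*$. Evaluating at $1$ and $n-1$ gives the second inequality. The third follows from $H_j\le1+\ln j$. □

### 4.2 The cup game

Suppose that $w_n\ge0$, and regard the weights as processor speeds. There are $n$ cups, whose vector of levels $v$ is initially zero. At each trial, the adversary pours a vector $x\ge0$ with $x(S)\le f(S)$ for all $S$. The player then chooses $c\in\mathcal C$, and the levels become $(v+x-c)^+$, the coordinatewise positive part. The *backlog* is the highest level at the end of a trial. For $k$-sets, this is the $k$-processor cup game of [9].

**Theorem 5.** *The player who assigns faster processors to fuller cups keeps the backlog at most $u_1-u_n$. For every $\varepsilon>0$, the adversary can force a backlog above $u_1-u_n-\varepsilon$. In particular, the optimal backlog for $k$ identical processors, $1\le k<n$, is $H_k+H_{n-k}-1$.*

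*Proof.* For the upper bound, put $\Gamma(j)=g^*(j)-ju_n$, which is nondecreasing in $j$. We show that $S_j(v)\le\Gamma(j)$ holds for all $j$ at all times. The case $j=1$ is the assertion.

Suppose that these inequalities hold, and let $y=v+x$. Then $(y-u_n\mathbf 1)(S)\le(f^*+f)(S)$ for all $S$. Any such vector is dominated coordinatewise by a base $y'\in B(f^*+f)$ [6]. Sorting both vectors preserves the domination, so
$$y^\downarrow-w\le y'^{\downarrow}-w+u_n\mathbf 1,$$
where $\downarrow$ denotes nonincreasing rearrangement. By Lemma 3, $S_j(y-c)\le\Gamma(j)$ for all $j$. Finally,
$$S_j\bigl((y-c)^+\bigr)=\max_{0\le i\le j}S_i(y-c)\le\Gamma(j).$$

For the lower bound, let the adversary pour only vectors in $B(f)$, and suppose that it cannot force a backlog above $\gamma$. The proof of Lemma 4 gives a nonempty compact set $K\subseteq[0,\gamma]^n$ in which the player can always remain.

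Let $K'$ be the set of points of $K$ with the largest sum, and denote this sum by $n\tau$. For $v\in K'$, the vector $v+x-c$ also has sum $n\tau$. If its positive part lies in $K$, it can therefore have no negative entry. Thus $K'-\tau\mathbf 1$ is invariant.

By (7), some point of $K'$ has a level at most $\tau+u_n$, so $\tau\ge-u_n$. Also, some point of $K'$ has a level at least $\tau+u_1$. Hence $\gamma\ge u_1-u_n$. □

Allowing a processor to remove less than its speed does not help the player. The adversary can respond as if the full amount had been removed, and the true levels are at least the simulated ones.

### 4.3 General submodular functions

Among submodular functions with given bounds on their second differences, the cardinality-based one is the hardest.

**Theorem 6.** *Let $\varphi$ be submodular with $\varphi(\emptyset)=0$. Suppose that, for all $S$ and distinct $i,j\notin S$,*
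$$\varphi(S\cup\{i\})+\varphi(S\cup\{j\})-\varphi(S)-\varphi(S\cup\{i,j\})\le\alpha_{|S|+1}.$$
*Then the player can round points of $B(\varphi)$ to extreme points of $B(\varphi)$ while keeping $e_t\in B(f^*)$. This remains true if a new such $\varphi$ is revealed at each trial.*

*Proof.* The hypothesis says that $\psi=f-\varphi$ is submodular. Given $e\in B(f^*)$ and $x\in B(\varphi)$, choose $x'\in B(\psi)$ to maximize the Euclidean norm of $y=e+x+x'$. Every other $x''\in B(\psi)$ then satisfies
$$2y\cdot(x''-x')\le-\|x''-x'\|_2^2<0.$$
So $x'$ is the unique point of $B(\psi)$ with the largest inner product with $y$. It is therefore the extreme point generated by the greedy algorithm [6] from an order $\sigma$ that sorts $y$.

Let $c$ be the extreme point of $B(\varphi)$ generated by $\sigma$. Then $c+x'$ is the extreme point of $B(f)$ generated by $\sigma$. Since $y\in B(f^*+f)$, Lemma 3 gives $e+x-c=y-(c+x')\in B(f^*)$. □

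We do not claim that this strategy runs in polynomial time.

## 5 Conclusion

We determined the optimal coordinatewise error of deterministic online rounding, and the optimal backlog of the cup game, for every cardinality-based submodular function. Two problems remain open. One is to close the factor of 2 for other permutation-invariant norms and arbitrary weights. The other is to find the optimal error for an individual function that is not cardinality-based, such as the rank function of a graph.
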